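# The complexity of secondary local optima for some scheduling problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the problems $P2\|C_{\max}$, $1|prec|\sum C_i$ and $1\|\sum T_i$, Brucker, Hurink and Werner constructed strongly connected secondary neighborhoods on the local optima of a simple neighborhood. We ask whether this step can be repeated on the local optima of their secondary neighborhoods. For the first two problems, with binary encoded data, finding such a local optimum is PLS-complete, and iterative improvement may need exponentially many moves under every pivot rule. For $1\|\sum T_i$, best improvement stops after at most $2(n-1)$ moves. Unless P = NP, for none of the three problems do these local optima admit a strongly connected neighborhood that is computable in polynomial time.

## 1. Introduction

We study local search for minimizing a function $c$ over a finite set $\mathscr S_1$ of schedules. A *neighborhood* assigns to each solution $s$ a set $\mathscr N(s)$ of solutions. It is *strongly connected* if every solution can be reached from every other one by moves to neighbors. A solution without a strictly better neighbor is a *local optimum*. *Iterative improvement* moves to better neighbors until it arrives at a local optimum, and a *pivot rule* says which better neighbor is taken.

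Brucker, Hurink and Werner [2] start from a simple neighborhood $\mathscr N_1$ and restrict the search to a set $\mathscr S_2$ of its local optima, which contains an optimal solution. On $\mathscr S_2$ they define a *secondary neighborhood* $\mathscr N_2$: a solution is perturbed, and a polynomial procedure *localopt* leads back to $\mathscr S_2$. They carry this out for

$$P2\|C_{\max},\qquad 1|prec|\textstyle\sum C_i,\qquad 1\|\sum T_i,$$

and prove in each case that $\mathscr N_2$ is strongly connected.

The secondary neighborhood has local optima of its own. We call them *secondary local optima* and denote their set by $\mathscr S_3$. This set still contains an optimal solution, so it is natural to ask whether the construction can be applied once more. Two things would be needed:

(A) a polynomial algorithm that finds a member of $\mathscr S_3$;

(B) a *tertiary neighborhood*, that is, a strongly connected neighborhood on $\mathscr S_3$ for which the neighbors of a solution can be listed in polynomial time.

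We settle both points for the three secondary neighborhoods of [2]. All numbers are encoded in binary.

- For $P2\|C_{\max}$ and $1|prec|\sum C_i$, task (A) is PLS-complete under tight reductions (Theorems 2.1 and 3.1).
- For $1\|\sum T_i$, task (A) is polynomial (Theorem 4.1).
- If any one of the three problems has a tertiary neighborhood, then P = NP (Theorems 2.2, 3.2 and 4.2). This holds however the neighborhood is designed.

A hierarchy of nested local searches was discussed informally by Lourenço, Martin and Stützle [10], who point to the difficulty of defining neighbors at the higher levels. To our knowledge the complexity of the secondary local optima of [2] has not been studied. For makespan scheduling, Dumrauf, Monien and Tiemann [4] proved PLS-completeness when the number of machines is part of the input and a move reassigns a large constant number of jobs. For two machines, Rohwedder, Safari and Vredeveld [12] showed that a badly chosen sequence of improving 3-swaps can be exponentially long. Our result for two machines concerns a neighborhood with at most $n$ members and holds for every pivot rule. Kobayashi, Kurita and Yamaguchi [7] proved that finding two local optima is NP-hard for several graph and satisfiability problems. Our negative answers to (B) rest on statements of this kind.

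We use two tools. The first is the problem FLIP of Johnson, Papadimitriou and Yannakakis [5]. Given a Boolean circuit that computes a function $f:\{0,1\}^q\to\mathbb N$, it asks for an $x$ whose value cannot be decreased by flipping one bit. FLIP is complete for the class PLS, and the three secondary search problems belong to PLS by [2]. From a circuit we shall construct, in polynomial time, a scheduling instance, a set $\mathscr R\subseteq\mathscr S_2$ and a polynomially computable map $g$ from solutions to $\{0,1\}^q$ such that:

(T1) $\mathscr S_3\subseteq\mathscr R$, and $g$ maps $\mathscr S_3$ to local minima of $f$;

(T2) for each $x$, some $s\in\mathscr R$ with $g(s)=x$ can be found in polynomial time;

(T3) an improving move from $s\in\mathscr R$ stays in $\mathscr R$, and either preserves $g(s)$ or changes it by an improving flip.

Such a reduction is *tight* in the sense of Schäffer and Yannakakis [13]. Two further properties of FLIP therefore carry over [11, 13]. There are initial solutions from which every sequence of improving moves to a local optimum is exponentially long (in a fixed positive power of the input length). Moreover, it is PSPACE-hard to compute a local optimum that is reachable from a given solution by improving moves.

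The second tool is the following observation.

**Lemma 1.1.** *Suppose that each instance of an NP-hard decision problem can be transformed in polynomial time into a scheduling instance and a set $U$ of at most two solutions such that*

(a) *for a no-instance, $\mathscr S_3\subseteq U$;*

(b) *for a yes-instance, no member of $U$ is optimal.*

*If the scheduling problem has a tertiary neighborhood, then P = NP.*

**Proof.** Since $\mathscr S_3$ contains an optimal solution, the answer is yes if and only if $\mathscr S_3\not\subseteq U$. We can compute $U\cap\mathscr S_3$ in polynomial time. If this set is empty, the answer is yes. Otherwise, by strong connectivity, the answer is yes if and only if one of its members has a tertiary neighbor outside $U$. □

Sections 2–4 treat the three problems in turn. Each begins by recalling the operators of [2].

## 2. The problem $P2\|C_{\max}$

There are $n$ jobs with processing times $p_1\le\dots\le p_n$ and two identical machines. Put $\varepsilon_j=1$ if job $j$ is on $M_1$ and $\varepsilon_j=-1$ if it is on $M_2$, and let $D=\sum_j\varepsilon_jp_j$. The makespan is $(\sum_jp_j+|D|)/2$, so we may take $|D|$ as the objective.

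A solution belongs to $\mathscr S_2$ if every job on the more heavily loaded machine has $p_j\ge|D|$. As long as this fails, *localopt* moves the job of smallest index on that machine to the other machine. Each such step decreases $|D|$. A secondary neighbor is obtained by moving one job and then applying *localopt*.

We shall show that *localopt* can evaluate a circuit. For a job $k$ let

$$R_k=\sum_{j>k}\varepsilon_jp_j,\qquad P_k=\sum_{j<k}p_j .$$

**Lemma 2.1.** *Let $\varepsilon$ be the result of a run of localopt.*

(a) *If $|R_k|>P_k$, then $\varepsilon_k$ and $R_k$ have opposite signs.*

(b) *If $|R_k|\le P_k$ and the run has moved some job $l>k$, then $\varepsilon_k=\varepsilon_{k+1}$.*

**Proof.** (a) Otherwise $\varepsilon_kD\ge|R_k|+p_k-P_k>p_k$, and the run would not have stopped.

(b) Consider the last move of a job $l>k$. Just after it, the jobs $1,\dots,l$ are on the same machine, and from then on $R_k$ and $\varepsilon_{k+1}$ do not change. Job $k$ could be moved later only from the more heavily loaded machine, with all jobs $j<k$ on the other one. But then $|D|=\varepsilon_kR_k+p_k-P_k\le p_k$, so it is not moved. □

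Now let $f$ be computed by a circuit with inputs $x_1,\dots,x_q$ and NAND gates $1,\dots,m$. Inputs and gates are called *wires*. We number the gates so that each is fed by inputs or by gates of larger number, and we may assume that every input feeds some gate. The value $f(x)$ is the sum of nonnegative integers $\lambda_w$ over the wires $w$ that carry the value 1. Let $\mu_{wh}\in\{0,1,2\}$ be the number of times wire $w$ feeds gate $h$. Put

$$\Lambda=\sum_w\lambda_w,\quad r=q+3,\quad W=r^2,\quad B=1000\,W(\Lambda+1),\quad M=B^{m+1},$$

$$a_w=W\lambda_w+4\sum_{h=1}^m\mu_{wh}B^h .$$

Encoding the gates in the digits of rapidly growing numbers is an idea of Karloff and Ruzzo [6]. Our instance depends on a parameter $\theta\in\{0,1\}$ and has the following jobs:

- for each gate $h$, four *small* jobs of lengths $17B^h$, $7B^h+a_h$, $3B^h$ and $B^h$;
- $r$ *fillers*, of lengths $M+\theta i$ for $i=1,\dots,r$;
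- for each input $w$, an *input job* of length $M+a_w$;
- a *reference job* of length $M+20\sum_{h=1}^mB^h-W(\Lambda+1)$.

The $2q+4$ jobs that are not small are called *large*.

Each length is displayed as a sum of multiples of $M$, multiples of $B^1,\dots,B^m$, and remaining terms. Over all jobs, the coefficients of any one power $B^h$ with $1\le h\le m$ add up to $56$. The remaining terms add up in absolute value to at most $W(2\Lambda+2)$. Hence, for $1\le h\le m+1$, all terms of lower order than $B^h$ together amount to at most

$$56\sum_{1\le g<h}B^g+W(2\Lambda+2)<B^h/10. \tag{2.1}$$

In order of increasing length we therefore have the jobs of gate 1, of gate 2, and so on, then the fillers, and finally the other large jobs.

A solution is *balanced* if each machine has $q+2$ large jobs. In that case each machine has a filler, and $|D|<M/10$ by (2.1). An unbalanced solution has $|D|>1.9M$, which exceeds every processing time. Thus all members of $\mathscr S_2$ are balanced.

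The operators are symmetric in the two machines, so in describing a solution we name the machines so that the reference job has sign $-1$. Let $\alpha_h,\xi_h,\beta_h,\gamma_h$ be the signs of the jobs of gate $h$, in the order listed above. For an input $w$, let $\xi_w$ be the sign of its job. We read $(1+\xi_w)/2$ as the value of wire $w$. In particular, every solution defines an input vector $x$. For a balanced solution,

$$D=\sum_{h=1}^m t_hB^h+W\Big(1+\sum_w\lambda_w(1+\xi_w)\Big)+\varphi . \tag{2.2}$$

Here $\varphi=\theta\sum_i i\,\varepsilon_{\text{filler }i}$, so that $|\varphi|<W$, and

$$t_h=-20+4(\xi_u+\xi_v)+17\alpha_h+7\xi_h+3\beta_h+\gamma_h,$$

where $u$ and $v$ are the wires that feed $h$. We call a balanced solution *correct* if $t_h=0$ for all $h$.

The sixteen signed sums of $17,7,3,1$ are distinct. Therefore $t_h=0$ holds exactly for the signs in Table 1.

**Table 1.** The signs that give $t_h=0$, with the coefficient of $B^h$ in $R_k$ in parentheses.

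| Job $k$ | Coefficient of $B^h$ in $P_k$ | $\xi_u+\xi_v=-2$ | $\xi_u+\xi_v=0$ | $\xi_u+\xi_v=2$ |
|---|---|---|---|---|
| $17B^h$ | 11 | $+\ (-28)$ | $+\ (-20)$ | $+\ (-12)$ |
| $7B^h+a_h$ | 4 | $+\ (-11)$ | $+\ (-3)$ | $-\ (5)$ |
| $3B^h$ | 1 | $+\ (-4)$ | $-\ (4)$ | $+\ (-2)$ |
| $B^h$ | 0 | $+\ (-1)$ | $-\ (1)$ | $-\ (1)$ |

The second row is the NAND function. So every balanced placement of the large jobs extends to exactly one correct solution, and in it the wires carry their values for the input $x$. By (2.2), a correct solution satisfies

$$0<D=W(2f(x)+1)+\varphi<B/500. \tag{2.3}$$

Since all jobs have length at least $B$, it belongs to $\mathscr S_2$. Of two correct solutions with different values of $f$, the one with the smaller value is better.

If a balanced solution is not correct, consider the largest $h$ with $t_h\ne0$. Then (2.1) gives $|D|>0.9B$. Such a solution is therefore worse than every correct one.

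**Lemma 2.2.** *In a balanced solution, move one job $j$ and apply localopt.*

(a) *If $j$ is small, no large job changes its machine.*

(b) *If $j$ is large, then localopt moves exactly one large job, namely the first filler on the machine that has received $j$. The result is correct.*

**Proof.** In case (a) we have $|D|<M/10$ throughout the run, so no large job is moved.

In case (b), the machine that has received $j$ exceeds the other by more than $1.9M$ until a large job is moved. So *localopt* removes its small jobs and then its first filler. The solution is now balanced, and only small jobs are moved afterwards. Since a large job has been moved, both parts of Lemma 2.1 are available for every small job.

We prove $t_h=0$ in the final solution for $h=m,\dots,1$. Suppose that $t_g=0$ for all $g>h$, and go through the four jobs $k$ of gate $h$ from the longest to the shortest. The terms of higher order than $B^h$ cancel in $R_k$ and do not occur in $P_k$. If the longer jobs of the gate have the signs in Table 1, then by (2.1) the numbers $R_k/B^h$ and $P_k/B^h$ differ from the tabulated coefficients by less than $1/10$.

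In eleven of the twelve cases $|R_k|>P_k$, and Lemma 2.1(a) gives the tabulated sign. In the remaining case the coefficients are $-3$ and $4$, and Lemma 2.1(b) gives $\xi_h=\alpha_h=1$, again as tabulated. Hence $t_h=0$. □

Thus moving an input job flips one bit of $x$, moving the reference job complements $x$, and moving a filler preserves $x$. In all three cases the neighbor is correct. It follows that

$$\text{every member of }\mathscr S_3\text{ is correct, and its vector }x\text{ is a local minimum of }f. \tag{2.4}$$

**Theorem 2.1.** *For $P2\|C_{\max}$, finding a secondary local optimum is PLS-complete under a tight reduction from FLIP.*

**Proof.** Given $f$, add an input $x_0$ and replace $f$ by $f+2^bx_0$, where $2^b$ exceeds all values of $f$. Apply the construction with $\theta=0$. Let $\mathscr R$ be the set of correct solutions with $x_0=0$, and let $g$ return the other input bits.

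Property (T1) follows from (2.4). For (T2), place the input jobs as prescribed, balance the solution with fillers, and use Table 1.

For (T3), an improving neighbor of a member of $\mathscr R$ is correct and, as $\varphi=0$, has a smaller value of the new function. By Lemma 2.2 it arises from moving an input job or the reference job. Flipping $x_0$ or complementing all inputs gives $x_0=1$, which is worse. So the move is an improving flip of one of the original bits. □

**Theorem 2.2.** *Unless P = NP, the problem $P2\|C_{\max}$ has no tertiary neighborhood.*

**Proof.** Take a Boolean formula that is not satisfied by $x=0$. Let $f(x)=0$ if $x$ satisfies it, and $f(x)=1+\sum_ix_i$ otherwise. Apply the construction with $\theta=1$.

In a member of $\mathscr S_3$, the fillers of sign $+1$ are the first ones. Indeed, suppose that filler $i$ has sign $-1$ and filler $i'>i$ has sign $+1$. By Lemma 2.2, moving $i'$ exchanges it with a filler of index at most $i$. This preserves $x$ and decreases $\varphi$, so it is improving by (2.3).

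Hence $x$ determines a member of $\mathscr S_3$ up to the names of the machines. Let $U$ consist of the two correct solutions with $x=0$ and this arrangement of the fillers. If the formula is unsatisfiable, then $0$ is the only local minimum of $f$, and $\mathscr S_3\subseteq U$ by (2.4). If it is satisfiable, then no member of $U$ is optimal by (2.3). Lemma 1.1 applies. □

## 3. The problem $1|prec|\sum C_i$

Here a solution is a sequence $\pi$ of the jobs that respects given precedence constraints $\to$, and the sum of the completion times is minimized. The words predecessor and successor refer to the transitive closure of $\to$. A sequence belongs to $\mathscr S_2$ if $p_{\pi_i}\le p_{\pi_{i+1}}$ or $\pi_i\to\pi_{i+1}$ for every $i$. The operators of [2] are as follows.

- *localopt* takes the jobs from left to right. It exchanges each with its left neighbor for as long as that neighbor is longer and is not a predecessor. This never increases the cost.
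- *left*$(i)$ examines $\pi_{i-1},\pi_{i-2},\dots$ and puts each job that is not a predecessor of $\pi_i$ immediately behind $\pi_i$. It stops after shifting a job of length at least $p_{\pi_i}$, or at the beginning of the sequence.
- *right*$(i)$ examines $\pi_{i+1},\pi_{i+2},\dots$ and puts each job that is not a successor of $\pi_i$ immediately before $\pi_i$. It stops after shifting a job of length at most $p_{\pi_i}$, or at the end of the sequence.

A secondary neighbor is obtained by one of the two shift operators followed by *localopt*.

### 3.1. An ordering problem

Let $V$ be a set of $m$ elements. A *term* is a triple $(v,T,w)$ with $v\in T\subseteq V$, $2\le|T|\le5$ and a positive integer $w$. Given terms $(v_k,T_k,w_k)$, $k=1,\dots,K$, the cost of an ordering $\sigma$ of $V$ is

$$F(\sigma)=\sum_{k=1}^K w_k\,[\,v_k\text{ is the first element of }T_k\text{ in }\sigma\,]. \tag{3.1}$$

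A *push* moves one element to the front of the ordering.

**Lemma 3.1.** *For each $v\in V$, let $G_v$ be an integer polynomial of degree at most 4 in the indicators $[u\text{ before }v]$, $u\neq v$. Up to an additive constant, $\sum_vG_v$ can be written in the form (3.1) in polynomial time.*

**Proof.** Substitute $[u\text{ before }v]=1-[v\text{ before }u]$ and expand. Each nonconstant monomial equals $[v\text{ first in }T]$ for some $T$ with $2\le|T|\le5$. Negative coefficients are removed by

$$-[v\text{ first in }T]=-1+\sum_{u\in T\setminus\{v\}}[u\text{ first in }T].\qquad\square$$

We now represent pushes by secondary moves. As in Lawler's NP-hardness proof [9], jobs that stand for sets are linked by precedence constraints to jobs that stand for their elements. Terms may be repeated, so we assume $K\ge2$. The jobs are:

- an *element job* $v$ for each $v\in V$;
- a *handle* $v^*$ for each $v\in V$, with $v\to v^*$;
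- a *set job* $(T,c)$ for each $T\subseteq V$ with $1\le|T|\le5$ and each *class* $c\in\{1,\dots,2K\}$, with $(T,c)\to v$ for all $v\in T$.

Let $N$ be the number of jobs, $Q=2\max_kw_k+2$ and $P=N^2(2K+1)Q$. The element jobs have length 1, and the handles have lengths $2P+1,\dots,2P+m$. The set job $(T,c)$ has length

$$P+cQ+\eta(T,c)+\delta(T,c).$$

The numbers $\delta(T,c)$ are distinct multiples of $N^{-3}$ in $[0,N^{-2})$. For each $k$,

$$\eta(T_k,2k-1)=\eta(\{v_k\},2k-1)=w_k,\qquad \eta(T_k,2k)=\eta(\{v_k\},2k)=-w_k,$$

and all other values of $\eta$ are zero. The set jobs thus have distinct lengths, which increase with the class and lie between $P$ and $P+P/N^2$. Multiplication by $N^3$ makes all data integral.

Let $\pi\in\mathscr S_2$. A handle has no successor, so it can be directly followed only by a longer handle. There are no constraints between set jobs, and each set job precedes some element job. Hence $\pi$ has the form

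$$H_1,\ u_1,\ H_2,\ u_2,\ \dots,\ H_m,\ u_m,\ \text{the handles by increasing length},$$

where $\sigma=(u_1,\dots,u_m)$ is an ordering of $V$, and each $H_i$ is a group of set jobs in increasing order of length.

We call $\pi$ *normal* if, for every $i$, all jobs in $H_i$ are predecessors of $u_i$. Then $H_i$ consists of the jobs $(T,c)$ for which $u_i$ is the first element of $T$. For each $\sigma$ there is exactly one normal sequence $\pi(\sigma)$, and it belongs to $\mathscr S_2$.

**Lemma 3.2.** (a) *There is a constant $c_0$ such that $0\le c(\pi(\sigma))-c_0-2F(\sigma)<1$ for all $\sigma$.*

(b) *A member of $\mathscr S_2$ that is not normal has a better secondary neighbor, and is worse than every normal sequence.*

(c) *For $\sigma'\ne\sigma$, the sequence $\pi(\sigma')$ is a secondary neighbor of $\pi(\sigma)$ if and only if $\sigma'$ arises from $\sigma$ by a push.*

**Proof.** We use $c(\pi)=\sum_jp_j\omega_j$, where $\omega_j$ is the number of jobs from $j$ to the end of the sequence.

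(a) In $\pi(\sigma)$, the group $H_i$ contains $\sum_{t=0}^4\binom{m-i}{t}$ jobs of each class, whatever $\sigma$ is. So only the parts $\eta$ and $\delta$ of the lengths make contributions that depend on $\sigma$. The contribution of $\delta$ lies in $[0,1)$.

Consider term $k$. Its two jobs with $\eta=w_k$ are the longest of class $2k-1$, and its two jobs with $\eta=-w_k$ are the shortest of class $2k$. If $v_k$ is not first in $T_k$, these four jobs form two adjacent pairs in different groups, each with the signs $+,-$. They then contribute $2w_k$. If $v_k$ is first in $T_k$, they are consecutive, with the signs $+,+,-,-$, and contribute $4w_k$. This proves (a).

(b) Let $A(\pi)$ be the number of pairs of a set job and an element job in which the set job comes first. For every sequence that ends with the handles by increasing length,

$$c(\pi)=\text{const}+P\cdot A(\pi)+\rho(\pi),\qquad 0<\rho(\pi)<P. \tag{3.2}$$

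Here $\rho$ collects the contributions of the element jobs and of the excess of the set jobs over $P$. For a given $\sigma$, the normal sequence is the only member of $\mathscr S_2$ that minimizes $A$, and this minimum does not depend on $\sigma$. So a member of $\mathscr S_2$ that is not normal is worse than every normal sequence.

In such a sequence, some $H_i$ contains a job that is not a predecessor of $u_i$. The operator *left*, applied to $u_i$, shifts the last such job behind $u_i$ and stops. This decreases $A$ by one. By (3.2) it decreases the cost, and *localopt* does not increase it again.

(c) Apply *left* to the handle $v^*$ in $\pi(\sigma)$. All earlier jobs are shorter, so the operator runs to the beginning of the sequence. It produces the set jobs $(T,c)$ with $v\in T$, then $v$ and $v^*$, and then all other jobs in their old order.

Now *localopt* sorts the first group and leaves $v$ behind it. Each later set job or element job passes $v^*$ and then stops. For a set job this holds because what remains of its group is still sorted and follows an element job. For an element job $u$ it holds because what remains of its group consists of predecessors of $u$ and contains $(\{u\},1)$. Finally the handles are sorted. The result is $\pi(\sigma')$, where $\sigma'$ is obtained by pushing $v$.

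Conversely, let $\pi(\sigma')$ be a neighbor of $\pi=\pi(\sigma)$. Choose $u$ and $v$ with $u$ before $v$ in $\sigma$ and after $v$ in $\sigma'$. Consider the three pairs

$$u,\ v;\qquad (\{u\},1),\ (\{v\},3);\qquad (\{u\},2),\ (\{v\},3).$$

In each pair the first job is not longer than the second, precedes it in $\pi(\sigma)$, and follows it in $\pi(\sigma')$. Since *localopt* never reverses such a pair, the shift operator has reversed all three.

In a pair reversed by *right*$(i)$, the first job is $\pi_i$ or a successor of $\pi_i$. At most one set job has this property, because set jobs have no predecessors. So the operator is *left*$(i)$. In a pair reversed by *left*$(i)$, the second job is $\pi_i$ or a predecessor of $\pi_i$. The first pair therefore shows that $\pi_i$ is $v$ or $v^*$. If $\pi_i=v$, only the preceding element job is shifted, and no pair of set jobs is reversed. Hence $\pi_i=v^*$, and $\sigma'$ arises by pushing $v$. □

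Lemma 3.2 has two consequences. Every member of $\mathscr S_3$ is a normal sequence $\pi(\sigma)$ for which no push decreases $F(\sigma)$. And every improving move from a normal sequence is a push that does not increase $F$.

### 3.2. The secondary local optima

To simulate FLIP by pushes we keep two records of a computation, each of which supplies the input of the other in turn. Two alternating copies of a circuit are also used in [8, 13].

Given $f$, let $\nu(x)$ be the result of the first improving flip of $x$, or $x$ itself if there is none. Take a circuit with wires $1,\dots,r$ in topological order, of which the first $q$ are the inputs and the others are NAND gates. We choose it so that wire $n_i$ carries the $i$th bit of $\nu(x)$, and $f(x)$ is the sum of integers $\lambda_i\ge0$ over the wires $i$ with value 1.

A *literal* is a pair $(i,b)$ with $1\le i\le r$ and $b\in\{0,1\}$. For a set $X$ of literals, let $d(X)$ be the total number of

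- wires with both literals in $X$;
- literals $(i,b)\in X$ with $i>1$ for which wire $i-1$ has no literal in $X$;
- triples of literals in $X$, for a gate and the two wires feeding it, that violate the NAND relation.

This is a polynomial of degree at most 3 in the indicators of $X$. We have $d(X)=0$ if and only if $X$ lists the values of the wires $1,\dots,|X|$ for some input. If in addition $|X|=r$, we call $X$ the *trace* of that input.

For two sets of literals, let $e(X,Y)$ be the number of $(i,b)\in Y$ with $i\le q$ and $(n_i,1-b)\in X$. If $X$ is the trace of $x$ and $Y$ is a trace, then $e(X,Y)=0$ says that $Y$ is the trace of $\nu(x)$.

For each of two colors, $V$ contains one *marker* and one copy of every literal. In an ordering, call the earlier marker $y$ and the later one $z$. We define four sets of literals:

| Literals of the color of | before $y$ | before $z$ |
|---|---|---|
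| $y$ | $Y$ | $Y'$ |
| $z$ | $X'$ | $X$ |

Put

$$F_1=|X'|+d(Y),\qquad F_2=|Y'|-|Y|+d(X)+e(X,Y'),$$

$$F_3=-|X|,\qquad F_4=\sum_{(i,1)\in X}\lambda_i,\qquad F_5=-|Y|.$$

Since $Y\subseteq Y'$, both $F_1$ and $F_2$ are nonnegative. Every summand depends only on the elements before one marker and on whether that marker is the earlier one. It has degree at most 4 in the corresponding indicators.

Let $F=\sum_{i=1}^5L^{5-i}F_i$. We take $L$ of polynomial encoding length and so large that $F$ compares the vectors $(F_1,\dots,F_5)$ lexicographically. By Lemma 3.1, $F$ has the form (3.1) up to a constant.

**Lemma 3.3.** *If no push decreases $F$, then $F_1=F_2=0$ and $X$ is the trace of a local minimum of $f$.*

**Proof.** Pushing $z$ exchanges the roles of the markers, and acts on the four sets by

$$(X,X',Y,Y')\ \longmapsto\ (Y,\emptyset,\emptyset,X'). \tag{3.3}$$

The new value of $F_1$ is 0. The new value of $F_2$ is $|X'|+d(Y)+e(Y,X')$, which is 0 if the old value of $F_1$ was 0. As this push is not improving, we have $F_1=F_2=0$. In particular $Y'=Y$ and $d(X)=d(Y)=0$.

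Suppose that $|Y|<r$, and let $i=|Y|+1$. If $i$ is a gate, let $b$ be the value that $Y$ determines for it. If $i$ is an input, let $b$ be the value of wire $n_i$ in $X$, or any value if $X$ has none. Pushing the literal $(i,b)$ of the color of $y$ preserves $F_1,\dots,F_4$ and decreases $F_5$, a contradiction. So $Y$ is a trace.

By (3.3), pushing $z$ now gives $F_1=F_2=0$ and $F_3=-r$. Hence $|X|=r$ already, and $X$ is the trace of some $x$. Since $e(X,Y)=0$, the set $Y$ is the trace of $\nu(x)$. The push changes $F_4$ from $f(x)$ to $f(\nu(x))$. Therefore $f(\nu(x))\ge f(x)$, which means that $x$ is a local minimum. □

**Theorem 3.1.** *For $1|prec|\sum C_i$, finding a secondary local optimum is PLS-complete under a tight reduction from FLIP.*

**Proof.** Apply the construction of Section 3.1 to $F$. Let $\mathscr R$ consist of the normal sequences with $F_1=F_2=0$ and $|X|=r$. For these, let $g$ be the input whose trace is $X$. On all other solutions let $g=0$.

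Property (T1) follows from Lemmas 3.2 and 3.3. For (T2), take an ordering that begins with one marker, then the trace of $x$ in the other color, and then the other marker.

For (T3), an improving move from $\mathscr R$ is a push that does not increase $F$. On $\mathscr R$ the vector $(F_1,F_2,F_3)$ is lexicographically minimal, so the move stays in $\mathscr R$. It cannot push a literal of the color of $z$, as this makes $F_1$ positive. Pushing $y$ or a literal of its color preserves $X$. Pushing $z$ replaces $X$ by $Y$. Then $Y$ must be a trace, and $e(X,Y)=0$ shows that it is the trace of $\nu(x)$. □

**Theorem 3.2.** *Unless P = NP, the problem $1|prec|\sum C_i$ has no tertiary neighborhood, even for polynomially bounded integer processing times.*

**Proof.** Take a 3-CNF formula in $x_1,\dots,x_q$, and let $V=\{1,\dots,m\}$ with $m=q+2$. An ordering $\sigma$ defines the assignment $x_i=[i+1\text{ before }1]$. Let $u(\sigma)$ be the number of clauses that this assignment violates, and put

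$$F(\sigma)=\sum_{j=1}^{m-1}j\,[j+1\text{ before }j]+m^2\,[m\text{ before }1]\,(2u(\sigma)-1).$$

Lemma 3.1 applies to $F$. The weights, and with them the processing times, are polynomially bounded. Let $\sigma^0=(1,\dots,m)$ and $U=\{\pi(\sigma^0)\}$. We have $F(\sigma^0)=0$.

Suppose that the formula is unsatisfiable and $\sigma\ne\sigma^0$. If $m$ is before $1$, pushing $1$ removes the last summand, which is positive, and does not increase the others. Otherwise choose $j$ with $j+1$ before $j$, and push $j$. The first sum loses $j$ and gains at most $j-1$, while $m$ stays behind $1$. In both cases $F$ decreases, so $\mathscr S_3\subseteq U$ by Lemma 3.2.

If the formula is satisfiable, some ordering has $u=0$ and $m$ before $1$. Its value of $F$ is negative, so $\pi(\sigma^0)$ is not optimal. Lemma 1.1 applies. □

## 4. The problem $1\|\sum T_i$

Each job $i$ now has a processing time $p_i$ and a due date $d_i$, and we minimize the sum of the values $T_i=\max\{0,C_i-d_i\}$. As in [2], the processing times are pairwise distinct, and so are the due dates.

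A sequence belongs to $\mathscr S_2$ if the following conditions hold for all jobs $i,k$ with $d_i<d_k$:

- if $p_i<p_k$, then $i$ comes before $k$;
- if $i$ and $k$ are adjacent and the earlier of them starts at time $T$, then $k$ is the earlier one exactly when $p_i>p_k$ and $T+p_i>d_k$.

We use three facts from [2, Section 4]. The set $\mathscr S_2$ contains an optimal sequence. A member of $\mathscr S_2$ can be found in polynomial time. Finally, given only a final part of a sequence, *localopt* extends it in $O(n^2)$ time to a member of $\mathscr S_2$ whenever this is possible [2, Theorem 4.1].

The secondary neighbors of $\pi$ are the sequences

$$\mathit{localopt}(k,\pi_{j+1},\dots,\pi_n),\qquad 2\le j\le n,\quad k\in\{\pi_1,\dots,\pi_{j-1}\},$$

as far as they are defined. We call $j$ the *level* of the move.

### 4.1. Iterative improvement

Unlike the procedures of Sections 2 and 3, this version of *localopt* does not see the old arrangement of the jobs it places. The search therefore behaves like a rollout algorithm in the sense of Bertsekas, Tsitsiklis and Wu [1].

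**Theorem 4.1.** *For $1\|\sum T_i$, iterative improvement that always takes a best secondary neighbor stops after at most $2(n-1)$ moves. From any member of $\mathscr S_2$ it reaches a secondary local optimum in $O(n^5)$ time.*

**Proof.** Consider a move from $\pi$ to $\pi'$ at level $j$. For $j'>j$, the two sequences agree in the positions $j',\dots,n$. Hence they have the same neighbors at level $j'$, and none of these is better than $\pi'$. So the levels of successive moves do not increase.

Suppose that the next move, from $\pi'$ to $\pi''$, also has level $j$. Then $\pi''$ is at least as good as $\mathit{localopt}(k,\pi_{j+1},\dots,\pi_n)$ for every $k$. For $k\ne\pi'_j$ this follows from the choice of $\pi''$, and for $k=\pi'_j$ that sequence is $\pi'$ itself. Hence no third move has level $j$.

There are $n-1$ levels, and each move requires $O(n^2)$ calls of *localopt*. □

### 4.2. Instances with a single secondary local optimum

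**Lemma 4.1.** *Let $z$ be a job, and let $\pi^0$ consist of the other jobs by increasing due date, followed by $z$. Suppose that all jobs except $z$ are on time in $\pi^0$, and that every sequence not ending with $z$ is worse than $\pi^0$. Then $\mathscr S_3=\{\pi^0\}$.*

**Proof.** Let $\pi\in\mathscr S_2$ end with $z$. We show that $\pi=\pi^0$. Suppose that the two sequences agree in the positions $j+1,\dots,n$, where $j<n$, and let $k=\pi^0_j$. Among the first $j$ jobs, $k$ has the largest due date, and $d_k$ is at least their total length. If $k$ started at time $T$ in $\pi$ and were directly followed by another of these jobs $i$, the definition of $\mathscr S_2$ would give $T+p_i>d_k$. This is impossible, so $\pi_j=k$. Induction gives $\pi=\pi^0$.

The set $\mathscr S_2$ contains an optimal sequence, and by assumption this sequence ends with $z$. So it is $\pi^0$, and $\mathit{localopt}(z)=\pi^0$. Every other member of $\mathscr S_2$ ends with a different job, and therefore has $\pi^0$ as a better neighbor at level $n$. □

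It is NP-hard to decide whether an instance $I$ of $1\|\sum T_i$ has total tardiness at most a given integer $K\ge0$ [3]. Let $I$ have $s$ jobs, with positive integer lengths of sum $A$ and integer due dates $e_j$. We may assume $0\le e_j\le A$. Define

$$\ell_0=0,\qquad \ell_1=\frac1{4s},\qquad \ell_{h+1}=\Big(1+\frac1s\Big)\ell_h\quad(h\ge1),$$

and let $t$ be the first index with $\ell_t\ge K+1$. Both $t$ and the encoding lengths of these numbers are polynomial. Put

$$B=\ell_t+A+K+2,\qquad Z=B+A+1,\qquad L=Z+\ell_t .$$

The new instance has the following jobs.

| Job | Processing time | Due date |
|---|---|---|
| $z$ | $Z$ | $Z$ |
| $y$ | $B$ | $Z+K+\frac12$ |
| filler $h=1,\dots,t$ | $\ell_h-\ell_{h-1}$ | $L-\ell_{h-1}$ |
| job $j$ of $I$ | as in $I$ | $L+e_j$ |

Schedule $y$, then the fillers $t,\dots,1$, and then the jobs of $I$. Each of these jobs finishes at least one time unit before its due date. Ordering by due date minimizes the maximum lateness, so the same is true in the sequence $\pi^0$ of Lemma 4.1. The total length of all jobs is $L+B+A$, and hence

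$$c(\pi^0)=B+\ell_t+A .$$

**Lemma 4.2.** *If the optimal value of $I$ is at most $K$, then some sequence has cost at most $c(\pi^0)-\frac12$. Otherwise every sequence not ending with $z$ has cost at least $c(\pi^0)+\frac14$.*

**Proof.** If $y$ is last, its tardiness is $c(\pi^0)-K-\frac12$. In the sequence $z,t,\dots,1$ every job finishes exactly at its due date, and the last one finishes at time $L$. Appending an optimal sequence of $I$, and then $y$, proves the first assertion.

Now let the optimal value of $I$ be at least $K+1$. Suppose first that the last job is neither $y$ nor $z$. Its tardiness is at least $B$. The later of $y$ and $z$ has tardiness at least $B-K-\frac12$. By the choice of $B$, these add up to more than $c(\pi^0)+1$.

Suppose next that $y$ is last. We must show that the other jobs have total tardiness at least $K+\frac34$. This is clear if $z$ finishes after $L$, since its tardiness then exceeds $\ell_t$. So assume that $z$ finishes by time $L$.

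Let $\Phi$ be the set of fillers that finish after $L$, and let $p(\Phi)$ be their total length. The sequence induces an order of the jobs of $I$. Let $C'_j$ and $T'_j$ be the completion time and the tardiness of job $j$ under this order in the instance $I$. We claim that

$$T_j\ge T'_j-p(\Phi)\qquad\text{for every job }j\text{ of }I. \tag{4.1}$$

If $j$ finishes after $L$, then $z$ and all fillers outside $\Phi$ precede it. So $C_j\ge L-p(\Phi)+C'_j$, which gives (4.1). If $j$ finishes by time $L$, then $z$, the fillers outside $\Phi$, and the jobs of $I$ up to $j$ all lie in $[0,L]$. So $T'_j\le C'_j\le p(\Phi)$, and (4.1) holds again.

A filler $h\in\Phi$ has tardiness greater than $\ell_{h-1}$. This number is $s$ times the length of the filler if $h\ge2$, and it is $s$ times that length minus $\frac14$ if $h=1$. Thus the fillers have total tardiness at least $s\,p(\Phi)-\frac14$. Adding (4.1) for the $s$ jobs of $I$ gives at least

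$$\sum_jT'_j-\tfrac14\ \ge\ K+\tfrac34 .\qquad\square$$

**Theorem 4.2.** *Unless P = NP, the problem $1\|\sum T_i$ has no tertiary neighborhood.*

**Proof.** Let $n$ be the number of jobs in the new instance. Increase each processing time and each due date by less than $1/(16n(n+1))$, so that the processing times become distinct and the due dates become distinct. This changes each value $C_i-d_i$, and the cost of each sequence, by less than $1/16$.

Define $\pi^0$ by the new due dates. All jobs except $z$ are still on time in it, and its cost differs from $B+\ell_t+A$ by less than $1/16$. Finally, scale the data to integers and put $U=\{\pi^0\}$.

For a no-instance, Lemmas 4.1 and 4.2 give $\mathscr S_3=U$. For a yes-instance, $\pi^0$ is not optimal by Lemma 4.2. Lemma 1.1 applies. □

## 5. Concluding remarks

Unless P = NP, the passage from a neighborhood to a strongly connected polynomial neighborhood on its local optima cannot be repeated for any of the three secondary neighborhoods of [2]. For two of them it is already PLS-complete to find a single secondary local optimum. For total tardiness one such optimum is easy to find, and the obstacle lies in reaching the others.

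These are worst-case statements, and they do not conflict with the experiments in [2]. The PLS-completeness proofs use exponentially large numbers. This is unavoidable, since with polynomially bounded integer data every sequence of improving moves is polynomially long.

We have not treated other job orders in the two-machine version of *localopt*, or the smaller neighborhood of [2, Corollary 3.1] that uses only shifts to the right. For $1\|\sum T_i$ we also leave open whether every sequence of improving secondary moves has polynomial length.

## References

[1] D.P. Bertsekas, J.N. Tsitsiklis and C. Wu, Rollout algorithms for combinatorial optimization, J. Heuristics 3 (1997) 245–262.

[2] P. Brucker, J. Hurink and F. Werner, Improving local search heuristics for some scheduling problems—I, Discrete Appl. Math. 65 (1996) 97–122.

[3] J. Du and J.Y.-T. Leung, Minimizing total tardiness on one machine is NP-hard, Math. Oper. Res. 15 (1990) 483–495.

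[4] D. Dumrauf, B. Monien and K. Tiemann, Multiprocessor scheduling is PLS-complete, in: Proc. 42nd Hawaii International Conference on System Sciences (2009).

[5] D.S. Johnson, C.H. Papadimitriou and M. Yannakakis, How easy is local search?, J. Comput. System Sci. 37 (1988) 79–100.

[6] H.J. Karloff and W.L. Ruzzo, The iterated mod problem, Inform. and Comput. 80 (1989) 193–204.

[7] Y. Kobayashi, K. Kurita and Y. Yamaguchi, Finding one local optimum is easy—but what about two?, in: Proc. AAAI Conference on Artificial Intelligence (2026).

[8] M.W. Krentel, On finding and verifying locally optimal solutions, SIAM J. Comput. 19 (1990) 742–749.

[9] E.L. Lawler, Sequencing jobs to minimize total weighted completion time subject to precedence constraints, Ann. Discrete Math. 2 (1978) 75–90.

[10] H.R. Lourenço, O.C. Martin and T. Stützle, Iterated local search, in: F. Glover and G. Kochenberger, eds., Handbook of Metaheuristics (Kluwer, 2003); arXiv:math/0102188.

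[11] C.H. Papadimitriou, A.A. Schäffer and M. Yannakakis, On the complexity of local search, in: Proc. 22nd ACM Symposium on Theory of Computing (1990) 438–445.

[12] L. Rohwedder, A. Safari and T. Vredeveld, A $k$-swap local search for makespan scheduling, arXiv:2401.05956 (2024).

[13] A.A. Schäffer and M. Yannakakis, Simple local search problems that are hard to solve, SIAM J. Comput. 20 (1991) 56–87.
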